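\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sT}{{\sf T}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\kd}{{k\square d}}

\title{An Elementary Proof of the Prediction Error Bound\\ for Doubly-Sparse Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-sparse norm favors sparse vectors whose entries share a small number of magnitudes. Jalali, Javanmard, and Fazel bounded the prediction error of least-squares regularized with this norm. They computed the dual norm exactly, as a maximum over signed partitions, and applied the Hanson-Wright inequality to each partition. We give a one-page proof that needs neither step. Two applications of the Cauchy-Schwarz inequality reduce the problem to a union bound over subsets of coordinates, for which elementary Gaussian tail estimates suffice. The argument allows a smaller regularization parameter, improves the constants, and avoids two gaps in the original proof. We also show that the numerical constant in the original statement can be taken to be $4$, and no smaller.
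\end{abstract}

\section{Introduction}
Prediction guarantees for norm-regularized regression usually come down to one question: how large is the dual norm of the correlation between the design and the noise? For a norm built from a combinatorial family of models, an exact formula for the dual can take considerable work. Such a formula is valuable for optimization, but a statistical bound only needs an upper estimate. This note applies that observation to the {\em doubly-sparse norm} of \citep{JF13}, which \citet{JJF19} proposed for selecting and aggregating rare features.

Fix integers $1\le d\le k\le p$. Let $\mathcal{S}_{k,d}$ consist of the vectors in $\R^p$ that have at most $k$ nonzero entries and at most $d$ distinct numbers among their $k$ largest absolute values. We call its members of unit $\ell_2$ norm {\em atoms}. The norm $\norm{\cdot}_\kd$ has the convex hull of the atoms as its unit ball. We observe $y=X\beta^\star+\epsilon$, with a fixed design $X\in\R^{n\times p}$, an arbitrary $\beta^\star\in\R^p$, and noise $\epsilon\sim\mathcal{N}(0,\Sigma)$. The estimator is
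\begin{align}\label{eq:est}
\hbeta\in\operatorname*{Argmin}_{\beta}~\frac{1}{2n}\norm{y-X\beta}_2^2+\lambda\norm{\beta}_\kd .
\end{align}
The main guarantee of \citep{JJF19} for this estimator is their Theorem~8.1, restated below as Corollary~\ref{cor:original}. It holds for every design, and it prescribes $\lambda$ through the two quantities
\begin{align}\label{eq:phis}
\phi_0\equiv\max_{|J|\le k-d+1}\frac{\norm{\Sigma^{1/2}X_J\one}_2^2}{n|J|},
\qquad
\phi_1\equiv\max_{|J|\le k}\frac{\norm{\Sigma^{1/2}X_J}_{\rm op}^2}{n}.
\end{align}
The leading term in $\lambda^2$ is proportional to $\min(d\phi_0,\phi_1)$. This minimum is {\em deterministic}, so one may decide which of the two terms is smaller before looking at the noise. Each case can then be handled by its own crude bound on the dual norm.

\subsection{Summary of Technical Contributions}
\begin{enumerate}
\item We bound the dual norm by two maxima over plain subsets of coordinates (Lemma~\ref{lem:dual}), one suited to $\phi_1$ and one to $\phi_0$. Partitions and sign patterns disappear before any probability is used.
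\item We deduce a stronger form of the prediction error bound (Theorem~\ref{thm:main}). The only probabilistic facts needed are
\begin{align}\label{eq:gauss}
\E\, e^{z^2/4}=\sqrt2
\qquad\text{and}\qquad
\Prob\{z^2>2t\}\le 2e^{-t},\qquad z\sim\mathcal{N}(0,1),~t>0.
\end{align}
\item The original statement contains the unspecified constant of the Hanson-Wright inequality. We check that this constant exceeds $4$, so the statement is recovered in full, and we show that $4$ is the least value for which it holds (Section~\ref{sec:original}).
\end{enumerate}

\paragraph{Notations.}
The letter $J$ always stands for a nonempty subset of $[p]=\{1,\ldots,p\}$. We write $\theta_J$ and $X_J$ for the corresponding entries of a vector $\theta$ and columns of $X$, and $\one$ for the all-ones vector. The dual of a norm $\norm{\cdot}$ is $\norm{\cdot}^\star$. Thus $\norm{\theta}_\kd^\star$ is the maximum of $\langle u,\theta\rangle$ over all atoms $u$. Operator and Frobenius norms are $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_F$, and $\chi_k^2$ is a sum of squares of $k$ independent standard Gaussians.

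\section{Deterministic Bounds}

\begin{lemma}[The Dual Norm]\label{lem:dual}
Every $\theta\in\R^p$ satisfies
\begin{align}
(\norm{\theta}_\kd^\star)^2&\le\max_{|J|\le k}~\norm{\theta_J}_2^2,\label{eq:support}\\
(\norm{\theta}_\kd^\star)^2&\le\max_{|J|\le k-d+1}~\frac{2d}{|J|}(\one^\sT\theta_J)^2.\label{eq:level}
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $u$ be an atom, and let $T$ index its $k$ largest absolute values. Since $u$ vanishes outside $T$, we have $\langle u,\theta\rangle^2\le\norm{\theta_T}_2^2$. This gives \eqref{eq:support}.

The level sets of $|u|$ divide $T$ into at most $d$ parts. Subdivide until there are exactly $d$ nonempty parts, so that each has at most $k-d+1$ elements. Next, within each part, separate the negative entries of $u$ from the others. This leaves at most $2d$ nonempty sets $J_j$, and on each of them $u$ equals a constant $a_j$. Since $\sum_j a_j^2|J_j|=1$, the Cauchy-Schwarz inequality gives
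\[
\langle u,\theta\rangle^2=\Bigl(\sum_j a_j\,\one^\sT\theta_{J_j}\Bigr)^2\le\sum_j\frac{(\one^\sT\theta_{J_j})^2}{|J_j|},
\]
and \eqref{eq:level} follows.
\end{proof}

The next lemma is a known consequence of first-order optimality, valid for any norm. Versions of it appear in \citep{KLT11,BTR13} and in \citep[Inequality (5)]{LYG19}.

\begin{lemma}[Prediction Error]\label{lem:pred}
If $\lambda\ge\norm{\frac1nX^\sT\epsilon}_\kd^\star$, then $\frac1n\norm{X(\beta^\star-\hbeta)}_2^2\le2\lambda\norm{\beta^\star}_\kd$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Put $v=\hbeta-\beta^\star$. By optimality, $\frac1nX^\sT(\epsilon-Xv)$ is a subgradient of $\lambda\norm{\cdot}_\kd$ at $\hbeta$. The subgradient inequality, evaluated at $\beta^\star$, reads
\begin{align}\label{eq:basic}
\tfrac1n\norm{Xv}_2^2\le\langle\tfrac1nX^\sT\epsilon,v\rangle+\lambda\norm{\beta^\star}_\kd-\lambda\norm{\hbeta}_\kd .
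\end{align}
By the assumption on $\lambda$, the inner product is at most $\lambda\norm{\hbeta}_\kd+\lambda\norm{\beta^\star}_\kd$.
\end{proof}

\section{Prediction Error Bound for Doubly-Sparse Regularization}

\subsection{The Bound with Explicit Constants}

\begin{theorem}\label{thm:main}
Let $0<p_0<1$, and set
\[
m\equiv\min(d\phi_0,\phi_1),\qquad t\equiv k\log(2ep/k)+\log(1/p_0).
\]
With probability at least $1-p_0$, for every $\lambda\ge\sqrt{4mt/n}$, every solution of \eqref{eq:est} satisfies
\[
\frac1n\norm{X(\beta^\star-\hbeta)}_2^2\le2\lambda\norm{\beta^\star}_\kd .
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g=X^\sT\epsilon/\sqrt n$, a centered Gaussian vector with covariance $X^\sT\Sigma X/n$.

Suppose first that $m=\phi_1$. For $|J|\le k$, the covariance of $g_J$ has all eigenvalues at most $\phi_1$. Diagonalizing it, and then using Markov's inequality and \eqref{eq:gauss}, we get
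\[
\Prob\bigl\{\norm{g_J}_2^2>4mt\bigr\}\le\Prob\{\chi_k^2>4t\}\le e^{-t}\,\E\, e^{\chi_k^2/4}=2^{k/2}e^{-t}.
\]
Suppose instead that $m=d\phi_0$. For $|J|\le k-d+1$, the scalar $\one^\sT g_J/\sqrt{|J|}$ has variance at most $\phi_0$, so
\[
\Prob\Bigl\{\frac{2d}{|J|}(\one^\sT g_J)^2>4mt\Bigr\}\le\Prob\{\chi_1^2>2t\}\le2e^{-t}.
\]
Both bounds are at most $2^ke^{-t}$. The number of sets with $|J|\le k$ is at most $(p/k)^k(1+k/p)^p\le(ep/k)^k$. A union bound, applied to \eqref{eq:support} in the first case and to \eqref{eq:level} in the second, therefore gives
\[
\Prob\bigl\{(\norm{g}_\kd^\star)^2>4mt\bigr\}\le(2ep/k)^ke^{-t}=p_0 .
\]
Outside this event, $\norm{\frac1nX^\sT\epsilon}_\kd^\star\le\sqrt{4mt/n}\le\lambda$, and Lemma~\ref{lem:pred} applies.
\end{proof}

\subsection{Recovering the Original Statement}\label{sec:original}

\begin{corollary}[Theorem 8.1 in \citep{JJF19}]\label{cor:original}
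Let $c$ be the Hanson-Wright constant of \citep[Lemma 4.10]{JJF19}, or more generally any number $c\ge4$. For $0<p_0<1/2$, put
\[
\phi\equiv\frac1{\sqrt n}\Bigl(d\phi_0+c\min(d\phi_0,\phi_1)\bigl[k\log(2epd/k)+\log(1/p_0)\bigr]\Bigr)^{1/2}.
\]
If $\lambda\ge\phi$, then $\frac1n\norm{X(\beta^\star-\hbeta)}_2^2\le3\lambda\norm{\beta^\star}_\kd$ with probability at least $1-2p_0$.
\end{corollary}

For $c\ge4$ we have $\phi^2\ge4mt/n$, so Theorem~\ref{thm:main} implies the claim. It remains to see that the Hanson-Wright constant lies in this range; \citet{JJF19} record only that $c>2$. Their Lemma~4.10, taken from \citep{Ada15}, is applied in their proof to a standard Gaussian vector $z\in\R^N$, whose convex concentration constant is one. In that case it asserts that, for all $N$, all $B\in\R^{N\times N}$, and all $s>0$,
\begin{align}\label{eq:HW}
\Prob\bigl\{|z^\sT Bz-\operatorname{Tr}B|\ge s\bigr\}\le2\exp\Bigl(-\frac1c\min\Bigl(\frac{s^2}{2\norm{B}_F^2},\frac{s}{\norm{B}_{\rm op}}\Bigr)\Bigr).
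\end{align}

\begin{lemma}\label{lem:c}
Any constant $c>0$ for which \eqref{eq:HW} holds satisfies $c>4$.
\end{lemma}
The short computation, with $B=I$, is in Appendix~\ref{app:c}. It serves only to compare the two statements, and it completes the proof of Corollary~\ref{cor:original}.

\begin{example}[The constant $4$ is optimal]\label{ex:sharp}\normalfont
Take $n=d=1$, $k=p=2$, $\Sigma=1$, $X=[1,-1]$, and $\beta^\star=[1,1]^\sT$. Then $\phi_0=1$, $\phi_1=2$, $y=\epsilon$, and $\norm{\cdot}_{2\square1}=\sqrt2\norm{\cdot}_\infty$. The least norm of a vector with $X\beta=\mu$ is $|\mu|/\sqrt2$. Hence \eqref{eq:est} reduces to soft-thresholding, and
\[
|X(\beta^\star-\hbeta)|=\max\{|\epsilon|-\lambda/\sqrt2,\,0\}.
\]
The error bound of Corollary~\ref{cor:original} thus fails exactly when $|\epsilon|>\lambda/\sqrt2+(3\sqrt2\lambda)^{1/2}$. Define $\phi$ using an arbitrary $c>0$, set $\lambda=\phi$, and let $p_0\to0$. The failure probability is $\exp(-(1+o(1))\lambda^2/4)=p_0^{c/4+o(1)}$. If $c<4$, this eventually exceeds $2p_0$.
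\end{example}

\subsection{Existing Approaches}
The only earlier proof of Corollary~\ref{cor:original} that we know is the one in \citep{JJF19}. It identifies the dual norm with the length of the projection onto $\mathcal{S}_{k,d}$ and describes this projection through one-dimensional K-means. The squared dual norm then becomes a maximum of quadratic forms $\theta^\sT A\theta$ indexed by signed partitions. These forms are counted, and each is controlled by the Hanson-Wright inequality, which calls for estimates of a trace, an operator norm, and a Frobenius norm. One could use Gaussian concentration over a union of subspaces instead, as in \citep{MPR14}. That route still needs a concentration theorem and an enumeration of signed partitions. Lemma~\ref{lem:dual} makes both unnecessary, and this is also why $d$ is absent from the logarithm in Theorem~\ref{thm:main}.

Two steps of the original proof need repair. First, it arrives at $\norm{\frac1nX^\sT\epsilon}_\kd^\star\le\phi\le\lambda$, whereas the prediction lemma that it invokes (Lemma~4.1 there) requires $\lambda$ to be at least twice this dual norm. Lemma~\ref{lem:pred} has no such factor. Second, its estimate $\frac1n\operatorname{Tr}(\Sigma XAX^\sT)\le d\phi_0$ treats the blocks of $A$ as having positive entries, although they carry arbitrary signs. In Example~\ref{ex:sharp}, the matrix $A=uu^\sT$ with $u=[1,-1]^\sT/\sqrt2$ gives the value $2d\phi_0$. The factor $2$ in \eqref{eq:level} accounts for these signs. By Corollary~\ref{cor:original}, the original statement is correct as it stands.

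Several of our ingredients are standard. The right-hand side of \eqref{eq:support} is the squared dual of the $k$-support norm \citep{AFS12}, and the comparison between the two norms is already noted in \citep[Section 3.4.1]{JJF19}. Bounding that dual through chi-square variables indexed by supports follows \citep{RRN12,CCB14}. Sums of columns also underlie the method and prediction bound of \citep{YB18}, where a given tree determines the groups. What this note adds is the level-set bound \eqref{eq:level} and the observation that the two terms of the minimum can be treated separately.

\section{Discussions}

\paragraph{Subgaussian Noise.}
Theorem~\ref{thm:main} holds unchanged if we only assume $\E\, e^{\langle a,\epsilon\rangle}\le e^{a^\sT\Sigma a/2}$ for all $a\in\R^n$. The case $m=d\phi_0$ uses the scalar Chernoff bound. For $m=\phi_1>0$, we linearize the square with an independent standard Gaussian vector $z\in\R^{|J|}$, as in \citep{HKZ12}:
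\[
\E\, e^{\norm{g_J}_2^2/(4\phi_1)}=\E\, e^{\langle z,g_J\rangle/\sqrt{2\phi_1}}\le\E\, e^{\norm{z}_2^2/4}\le2^{k/2}.
\]
If $\phi_1=0$, then $g=0$ almost surely.

\paragraph{Estimation Error.}
Inequality \eqref{eq:basic} holds with any norm as the regularizer, and the usual argument turns it into the estimation bounds of \citep[Theorem 5.1]{JJF19}. If $\lambda>0$ and $\lambda\ge\norm{\frac2nX^\sT\epsilon}^\star$, it gives
\[
0\le\tfrac1n\norm{Xv}_2^2\le\lambda\bigl(\tfrac12\norm{v}+\norm{\beta^\star}-\norm{\beta^\star+v}\bigr)\le\tfrac32\lambda\norm{v}.
\]
Suppose that $\frac1n\norm{Xv}_2^2\ge\alpha\norm{v}_2^2$ and $\norm{v}\le\psi\norm{v}_2$, with $\alpha,\psi>0$, whenever the expression in parentheses is nonnegative. Then $\norm{v}_2\le3\lambda\psi/(2\alpha)$ and $\norm{v}\le3\lambda\psi^2/(2\alpha)$. The results of \citep{JJF19} that bound $\alpha$ and $\psi$ through the relative diameter play no role in the prediction theorem, and we do not revisit them.

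\appendix
\section{Proofs: The Hanson-Wright Constant}\label{app:c}

\begin{proof}[Proof of Lemma~\ref{lem:c}]
Take $N=2r$, $B=I$, and $s=4r$ in \eqref{eq:HW}, so that both terms of the minimum equal $4r$. Since $\chi_{2r}^2/2$ has density $x^{r-1}e^{-x}/(r-1)!$,
\[
2e^{-4r/c}\ge\Prob\{\chi_{2r}^2\ge6r\}=\int_{3r}^\infty\frac{x^{r-1}e^{-x}}{(r-1)!}\,dx\ge\frac{(3r)^re^{-3r}}{3\,r!}.
\]
Take $r$-th roots and let $r\to\infty$. As $r/(r!)^{1/r}\to e$, we obtain $e^{-4/c}\ge3e^{-2}>e^{-1}$, that is, $c>4$.
\end{proof}

\end{document}
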